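# A Critical Viscosity for Block Descent on Minkowski Sums of Finite Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Lange, Won and Xu project onto Minkowski sums of nonconvex sets by block descent with a viscosity penalty $\rho$. We determine exactly when fixed points of their algorithm can be reached by short descent paths, for $k$ summands of at most $m$ points each in unrestricted dimension. A descent path changes one summand at a time and never increases the distance to the target. If $\rho\ge m-1$, an explicit rule reaches a fixed point from any start in a number of steps polynomial in $k$ and $m$, whatever the coordinates. For every fixed $\rho<m-1$, there are instances on which every descent path from zero to a fixed point has $2^{\Omega(\sqrt k)}$ steps. For two-point summands and steps of viscosity $\alpha$, the threshold is $\rho=\alpha+1$, and for $\alpha\le\rho<\alpha+1$ the worst case is $2^{\Theta(k)}$. In particular, with any constant viscosity the algorithm can take exponential time under every update order.

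## 1. Introduction

Many discrete estimation tasks ask for a sum of $k$ vectors, one from each of $k$ lists, that lies close to an observation $x\in\mathbb R^d$. With finite sets $C_1,\dots,C_k$ as the lists, the task is the Minkowski projection problem

$$
\min_{a_i\in C_i}\ \phi(a_1,\dots,a_k)=\tfrac12\|r\|^2,\qquad r=x-\sum_{i=1}^k a_i. \tag{1}
$$

**Integer least squares** If $C_i=\{0,v_i,\dots,(m-1)v_i\}$, then (1) is regression on $v_1,\dots,v_k$ with bounded integer coefficients. The case $m=2$ is binary least squares.

**Additive quantization** If each $C_i$ is a codebook, then (1) is the encoding problem of Babenko & Lempitsky (2014).

Lange, Won & Xu (2019) treat (1), for general closed sets, by cycling through the updates

$$
a_i\ \leftarrow\ \text{a point of }\ P_{C_i}\Big(a_i+\frac{r}{1+\rho}\Big), \tag{2}
$$

where $P_{C_i}$ is Euclidean projection and $\rho\ge0$ is the viscosity. Building on Attouch et al. (2010), their Theorem 3.1 gives convergence to a critical point for every $\rho>0$ and two closed subanalytic sets, one of them bounded. They also suggest that descent steps can replace the exact projections.

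Finite sets are the simplest nonconvex subanalytic sets. For them every feasible point is critical, so the informative guarantee is that the iteration with $\rho>0$ ends at a fixed point of (2). We ask whether that guarantee can be made polynomial, given complete freedom to reorder the blocks, vary the viscosity and take inexact steps.

Call $(a_1,\dots,a_k)$ a *state*. A *move* replaces one $a_i$ by a different point $b\in C_i$. Its *length* and its *gain*, the decrease in $\phi$, are

$$
\ell=\|b-a_i\|,\qquad G=\langle r,b-a_i\rangle-\tfrac12\ell^2 .
$$

**Definition 1.1.** *A move is an $\alpha$-step if $G\ge\frac\alpha2\ell^2$. A state is $\rho$-fixed if every move from it has $G\le\frac\rho2\ell^2$.*

Update (2) maximizes $G-\frac\rho2\ell^2$ over $b\in C_i$. Hence the $\rho$-fixed states are exactly its fixed points, and any move made by (2) with viscosity at least $\alpha$ is an $\alpha$-step. The $0$-steps are all moves that do not increase $\phi$.

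For $m\ge2$ and $0\le\alpha\le\rho$, consider the fewest $\alpha$-steps that lead from a given state to a $\rho$-fixed state. Let $L(k,m,\alpha,\rho)$ be the maximum of this number over all dimensions, all instances with $k$ summands of at most $m$ points, and all initial states. A state that is not $\rho$-fixed has an $\alpha$-step of positive gain, so $L\le m^k$. For fixed $m,\alpha,\rho$ we prove the following bounds on $L$.

| Setting | Critical value $\rho_*$ | $\alpha\le\rho<\rho_*$ | $\rho\ge\rho_*$ |
|---|---|---|---|
| any $m$, $\alpha=0$ | $m-1$ | $2^{\Omega(\sqrt k)}$ | $O(k^8)$ |
| $m=2$, any $\alpha$ | $\alpha+1$ | $2^{\Theta(k)}$ | $O(k^8)$ |

The lower bounds are unconditional and use dimension $O(k)$. Since they bound the shortest path, they apply to randomized and look-ahead rules too.

Sect. 2 gives the upper bound and Sect. 3 the lower bounds. Sect. 4 compares them with work on local search and approximate equilibria, from which we borrow several ideas. Throughout, $q=m-1$.

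## 2. Short Paths at the Critical Viscosity

The number $m-1$ enters through an elementary fact. If a block travels from $a$ to $a'$ by any sequence of moves, then erasing loops leaves at most $q$ of those moves, and these form a path from $a$ to $a'$. We call it the *reduced path*. By Cauchy–Schwarz,

$$
\|a'-a\|^2\le q\sum_{\text{reduced path}}\ell^2. \tag{3}
$$

### 2.1. Descent by Scales and Its Analysis

We treat length scales from large to small, with two acceptance thresholds at each scale. This scheme is adapted from Caragiannis et al. (2011). Put

$$
Q=(1+\alpha)q,\qquad \eta=\frac1{8kq},\qquad K=2560\,k^2Q^5 .
$$

The *$\delta$-clusters* of $C_i$ are the connected components obtained by joining points of $C_i$ at distance at most $\delta$. Each has diameter at most $q\delta$.

An integer power $\delta$ of $K$ is *active* if the distance between some two points of one summand lies in $(\delta/K,K\delta]$. Each distance activates two powers, so at most $kmq$ powers are active. At scale $\delta$, a move is called

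- *short* if it stays in a $\delta$-cluster and $G>\frac\alpha2\ell^2+(\delta/K)^2$;
- *long* if it stays in a $K\delta$-cluster, changes the $\delta$-cluster, and $G>\frac{Q-\eta}2\ell^2$.

A long move has $\ell>\delta$, and $Q-\eta\ge\alpha+\frac78$. Thus both kinds are $\alpha$-steps with gain above $(\delta/K)^2$.

> **Algorithm 1** Descent by scales
>
> **Input:** sets $C_1,\dots,C_k$, point $x$, initial state, parameter $\alpha\ge0$.
>
> For each active $\delta$, in decreasing order, perform the following *stage*.
>
> 1. If $K\delta$ is not active, sweep once through the blocks. In each block, make a move that maximizes $G-\frac\alpha2\ell^2$ within the current $\delta$-cluster, provided this maximum is positive.
> 2. While there is a short or a long move, make one.
>
> **Output:** the final state.

Every move decreases $\phi$, so each stage ends. The next lemma shows that a stage cannot disturb much larger scales.

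**Lemma 2.1.** *During the stage at scale $\delta$, the residual stays within $5kQ^2\delta$ of its value at the start of the stage. The stage makes at most $k+22k^3Q^6K^2$ moves.*

*Proof.* Let $a_i^0$ and $r_0$ be the blocks and residual at the start of part 2. We first show that

$$
\langle r_0,b-a_i^0\rangle\le\frac{1+\alpha}2\|b-a_i^0\|^2+2kQ^2\delta^2 \tag{4}
$$

for every $b$ in the $K\delta$-cluster of $a_i^0$.

If $K\delta$ is active, the preceding stage ended with no short move. This gives (4) with $\delta^2$ as the last term.

Otherwise the $K\delta$-clusters equal the $\delta$-clusters. Let $r'$ be the residual just before block $i$ is treated in part 1. Optimality of $a_i^0$ in that update gives $\langle r',b-a_i^0\rangle\le\frac{1+\alpha}2q^2\delta^2$. Since $\|r_0-r'\|\le kq\delta$ and $\|b-a_i^0\|\le q\delta$, inequality (4) follows again.

Let $M$ be the largest value of $\|r-r_0\|$ in part 2. Every move there has length at most $2M$. At each time in part 2, expanding $\phi$ gives

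$$
\tfrac12\|r-r_0\|^2+\sum_{\text{moves so far in part 2}}G=\sum_{i=1}^k\langle r_0,a_i-a_i^0\rangle. \tag{5}
$$

Block $i$ remains in its $K\delta$-cluster, so (3) and (4) give

$$
\langle r_0,a_i-a_i^0\rangle\le 2kQ^2\delta^2+\frac Q2\sum_{\text{reduced path of } i}\ell^2. \tag{6}
$$

Apply (5) and (6) at a time when $\|r-r_0\|=M$, and discard the positive gains of moves outside the reduced paths. The quantity $\frac Q2\ell^2-G$ is at most $\frac Q2q^2\delta^2$ for a short move and at most $\frac\eta2\ell^2\le2\eta M^2$ for a long move. Therefore

$$
\tfrac12M^2\le k\big(2kQ^2\delta^2+\tfrac12Q^4\delta^2+2\eta qM^2\big)\le\tfrac52k^2Q^4\delta^2+\tfrac14M^2 .
$$

Hence $M^2\le10k^2Q^4\delta^2$. Part 1 displaces the residual by at most $kq\delta$, and the first assertion follows.

At the end of the stage, (5) and (6) bound the total gain of part 2 by

$$
k\,(2kQ^2\delta^2+2QqM^2)\le22k^3Q^6\delta^2 .
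$$

Each move in part 2 gains more than $(\delta/K)^2$, which proves the second assertion. □

**Theorem 2.1.** *For $k$ summands of at most $m$ points, in any dimension and from any state, Algorithm 1 makes $O(k^8Q^{18})$ moves, all of them $\alpha$-steps. Its output is $\rho$-fixed for every*

$$
\rho\ \ge\ (1+\alpha)(m-1)-\frac1{16k(m-1)} .
$$

*Proof.* There are at most $kmq\le2kQ^2$ stages, so Lemma 2.1 gives the count.

Let $r^*$ be the final residual, $a^*$ the final value of some block $i$, and $b$ another point of $C_i$. Choose the power $\delta$ of $K$ for which $a^*$ and $b$ share a $K\delta$-cluster but not a $\delta$-cluster. Then $\delta$ is active and $\ell=\|b-a^*\|>\delta$.

Let $a$ and $r$ be the value of block $i$ and the residual at the end of stage $\delta$. All later moves stay in $\delta$-clusters, so $a$ lies in the $\delta$-cluster of $a^*$. The move from $a$ to $b$ was not long when the stage ended, and thus

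$$
\langle r,b-a\rangle\le\frac{1+Q-\eta}2\|b-a\|^2. \tag{7}
$$

By Lemma 2.1 and a geometric sum, every later residual lies within $R=10kQ^2\delta/K$ of $r$. The displacement $u$ of a later move therefore has $\|u\|\le2R$. It also has nonnegative inner product with the residual at the time of the move, so $\langle r,u\rangle\ge-2R^2$. Summing along the reduced path from $a$ to $a^*$ gives

$$
\|a^*-a\|\le2qR,\qquad \langle r,a^*-a\rangle\ge-2qR^2. \tag{8}
$$

Put $\theta=R/\ell\le10kQ^2/K$. Then $2q\theta\le1$ and $8Q^2\theta\le\eta/4$. From (7), (8) and $\|r^*-r\|\le R$ we obtain

$$
\begin{aligned}
\frac{\langle r^*,b-a^*\rangle}{\ell^2}
&\le\frac{1+Q-\eta}2(1+2q\theta)^2+2q\theta^2+\theta\\
&\le\frac{1+Q-\eta}2+8Q^2\theta\ \le\ \frac{1+Q-\eta/2}2 .
\end{aligned}
$$

So the output is $(Q-\eta/2)$-fixed, and hence $\rho$-fixed for every larger $\rho$. □

When $m=2$, each move of Algorithm 1 is precisely update (2) with viscosity $\alpha$, and the algorithm only chooses the order of the blocks. When $m>2$, its moves need not be projections onto the whole of $C_i$.

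## 3. Long Paths Below the Critical Viscosity

Below the threshold, a small move can set off a slightly larger one, and a chain of such moves carries a signal across many scales. We use these chains to make large summands wait for long computations among small ones.

Fix $m\ge2$ and $0\le\alpha\le\rho<\alpha+q$, and set

$$
\varepsilon=\frac16\Big(1-\frac{\rho-\alpha}q\Big),\quad \gamma=(1+\varepsilon)^2,\quad \sigma=2+3\varepsilon,\quad B=q^2+6\rho+4,
$$

$$
\Gamma=1+\Big\lceil\frac{\log(8B/\varepsilon^2)}{\log(1+\varepsilon)}\Big\rceil .
$$

Then $0<\varepsilon\le\frac16$, $\gamma<\frac32$, $\sigma\le\frac52$ and $\Gamma\ge2$. Moreover,

$$
1-3\varepsilon>\frac{(\rho-\alpha)\sigma}{2q},\qquad 8B\sum_{u\ge\Gamma}\gamma^{-u/2}\le\varepsilon. \tag{9}
$$

### 3.1. From Networks to Minkowski Sums

**Definition 3.1.** *A network is a finite family of variables $s_e\in\{0,1/q_e,\dots,1\}$, where $q_e\in\{1,q\}$. Each variable has an integer height $h_e$, a weight $w_e=\gamma^{h_e}$, and an input $I_e$ that is an affine function of the other variables. We require the following.*

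1. *The variables are partitioned into chains, possibly of length one, along which the height increases by one at a time. The predecessor of $e$ in its chain, if there is one, has coefficient $1$ in $I_e$.*
2. *Any other variable $f$ occurring in $I_e$ has $h_f\ge h_e+\Gamma$ and a coefficient of absolute value at most $B$. We then call $e$ and $f$ remote neighbors of each other.*
3. *Each variable has at most four remote neighbors of any one height.*

The function $F=\sum_e w_es_eI_e$ is affine in each variable. Write $s_{e+}$ for the successor of $e$ in its chain. Put $\gamma_e=\gamma$ if the successor exists and $\gamma_e=0$ otherwise. The *drive* of $e$ is

$$
D_e=\frac1{w_e}\frac{\partial F}{\partial s_e}=I_e+\gamma_es_{e+}+\xi_e,\qquad|\xi_e|\le\varepsilon. \tag{10}
$$

Here $\xi_e$ collects the lower remote neighbors of $e$, whose contribution is at most $4B\sum_{u\ge\Gamma}\gamma^{-u}\le\varepsilon$ in absolute value.

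**Lemma 3.1.** *Fix a network and $\beta\ge0$. For each $H>0$ there is an instance of (1), with one summand of $q_e+1$ points for each variable $e$, whose states correspond to assignments of the variables. The zero assignment gives the zero state. As $H\to\infty$, the move changing $s_e$ from $s$ to $s'$ satisfies*

$$
\begin{aligned}
G&=w_e\Big[(s'-s)D_e+\frac{\beta\sigma}2(s'^2-s^2)\Big]+O(H^{-2}),\\
\ell^2&=\sigma w_e(s'-s)^2+O(H^{-2}).
\end{aligned} \tag{11}
$$

*Proof.* We first construct vectors $v_e$. Suppose $f$ occurs in $I_e$ with coefficient $c\ne0$. The height conditions imply that $e$ does not occur in $I_f$. Put $u=h_f-h_e$, and introduce a coordinate in which only $v_e$ and $v_f$ are nonzero, with respective entries

$$
\big(|c|\gamma^{-u/2}w_e\big)^{1/2}\quad\text{and}\quad-\operatorname{sgn}(c)\big(|c|\gamma^{-u/2}w_f\big)^{1/2}.
$$

Then $\langle v_e,v_f\rangle=-cw_e$.

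A chain link has $u=-1$ and contributes $(1+\varepsilon)w_e$ to $\|v_e\|^2$ at either endpoint $e$. By (9), the remote neighbors together contribute at most $\varepsilon w_e$. Thus $\|v_e\|^2\le\sigma w_e$, and one further private coordinate makes this an equality. Consequently

$$
\tfrac12\Big\|\sum_es_ev_e\Big\|^2=-F+\sum_ew_e\Big[I_e(0)s_e+\frac\sigma2s_e^2\Big],
$$

where $I_e(0)$ is the constant term of $I_e$.

Let $\psi_e(s)=w_e\big[I_e(0)s+\frac{(1+\beta)\sigma}2s^2\big]$. Using one last coordinate, define

$$
x=(0,H),\qquad C_e=\big\{(sv_e,\ \psi_e(s)/H):s=0,1/q_e,\dots,1\big\}.
$$

Then $\phi=\frac12H^2-F-\frac{\beta\sigma}2\sum_ew_es_e^2+O(H^{-2})$, and (11) follows. □

We shall use only finitely many strict inequalities between the leading terms in (11). We therefore fix $H$ large and omit the error terms. For the same reason, the data can be perturbed to be rational. The networks below have $O(k)$ nonzero coefficients, where $k$ is the number of variables, so the dimension is $O(k)$.

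Both networks have the following layout. There are *levels* $j=1,\dots,n$, each consisting of four chains with $q_e=q$. The last variable of chain $t$ in level $j$ has height $2j\Gamma$ and is denoted $y_{j,t}$.

For $j<n$ there is also a *switch* $\pi_j\in\{0,1\}$. It belongs to no level, forms a chain by itself, and has height $(2j+1)\Gamma$ and input

$$
B\big(y_{j+1,1}-y_{j+1,2}+y_{j+1,3}-\tfrac12\big). \tag{12}
$$

We let $\pi_n$ be the constant $1$. For a variable $e$ in a level, $p_e$ denotes the value of its predecessor. For the first variable of a chain, $p_e$ is instead an affine *guard*, specified below.

### 3.2. Summands with $m$ Points

**Theorem 3.1.** *Let $m\ge2$ and $0\le\alpha\le\rho<\alpha+m-1$. For every $n\ge1$ there is an instance with at most $15\Gamma n^2$ summands, each of at most $m$ points, in which every sequence of $\alpha$-steps from zero to a $\rho$-fixed state has at least $2^{n+1}$ steps.*

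*Proof.* Give each chain in level $j$ the heights $-j\Gamma,\dots,2j\Gamma$ and the inputs

$$
I_e=p_e-2\varepsilon-B(1-\pi_j).
$$

The guard of chain $t$ is $q\,y_{j,t-1}-q^2z_{j,t}$. Here $y_{j,0}=1$ and $z_{1,t}=0$, while for $j>1$,

$$
z_{j,t}=\begin{cases}\text{the sum of all variables in level } j-1,& t=1,3,\\ 1-y_{j-1,4},& t=2,4.\end{cases}
$$

Call the chain *open* if $y_{j,t-1}>0$ and $z_{j,t}=0$. Both quantities are nonnegative multiples of $1/q$. Hence the guard lies in $[1,q]$ when the chain is open, and is at most $0$ otherwise.

The heights and coefficients satisfy Definition 3.1, and there are $6\Gamma n(n+1)+5n-1\le15\Gamma n^2$ variables. Apply Lemma 3.1 with $\beta=\alpha$. Formula (11) yields three rules.

- **(a)** If $s_e=0$ and $D_e<0$, no $\alpha$-step changes $s_e$. Indeed, $G-\frac\alpha2\ell^2=w_es'D_e<0$.
- **(b)** In a $\rho$-fixed state, $D_e>(\rho-\alpha)\sigma/(2q_e)$ implies $s_e=1$. Otherwise, increasing $s_e$ by $1/q_e$ would have $G\ge w_e[D_e/q_e+\alpha\sigma/(2q_e^2)]>\frac\rho2\ell^2$.
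- **(c)** In a $\rho$-fixed state, $D_e<-\rho\sigma$ implies $s_e=0$. Otherwise, the move from $s$ to $0$ would have $G>w_e\sigma(\rho s-\alpha s^2/2)\ge\frac\rho2\ell^2$.

*Every $\rho$-fixed state has $y_{n,4}=1$.* Consider such a state.

If $\pi_j=0$, every variable of level $j$ has drive at most $q+2-B<-\rho\sigma$. By (c), the whole level is zero.

If $\pi_j=1$, a variable of level $j$ with $p_e\ge1$ has drive at least $1-3\varepsilon$. By (9), (b) and induction along the chain, every open chain of that level consists of ones.

Since $B/2-\varepsilon>\rho\sigma$, rules (b) and (c) applied to (12) give, for $j>1$,

$$
\pi_{j-1}=\begin{cases}1&\text{if } y_{j,1}-y_{j,2}+y_{j,3}\ge1,\\0&\text{if } y_{j,1}-y_{j,2}+y_{j,3}\le0.\end{cases} \tag{13}
$$

We show by induction on $j$ that $\pi_j=1$ implies $y_{j,4}=1$. For $j=1$, the first chain is open and each chain opens the next. Now let $j>1$ and $\pi_j=1$.

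Suppose that $\pi_{j-1}=0$. Then level $j-1$ is zero, so $z_{j,1}=z_{j,3}=0$. It follows that $y_{j,1}=1$, and that $y_{j,2}=0$ or $y_{j,3}=1$. In both cases (13) gives $\pi_{j-1}=1$, a contradiction.

Hence $\pi_{j-1}=1$, and the induction hypothesis gives $z_{j,2}=z_{j,4}=0$. Now $y_{j,1}=0$ or $y_{j,2}=1$, so $y_{j,1}-y_{j,2}\le0$. By (13) we must have $y_{j,3}>0$. Thus chain 4 is open and $y_{j,4}=1$. Since $\pi_n=1$, the assertion follows.

*Reaching $y_{n,4}=1$ takes many steps.* Define a *$j$-passage* to be a sequence of $\alpha$-steps that starts with level $j$ zero and ends with $y_{j,4}=1$. We show that it has at least $2^{j+1}$ steps.

If a chain is zero and not open, all its drives are at most $-\varepsilon$. By (a), a zero chain can therefore change only when it is open.

Let $\tau_t$ be the time just before the first step of the passage that changes chain $t$ of level $j$. The time $\tau_4$ exists. At time $\tau_t$ chain $t$ is open, so for $t>1$ chain $t-1$ has already changed. Thus all four times exist, and $\tau_1<\tau_2<\tau_3<\tau_4$. This settles $j=1$.

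For $j>1$, openness also shows that level $j-1$ is zero at $\tau_1$ and $\tau_3$, and that $y_{j-1,4}=1$ at $\tau_2$ and $\tau_4$. So the passage contains two disjoint $(j-1)$-passages, and the bound follows by induction.

Every sequence of $\alpha$-steps from zero to a $\rho$-fixed state is an $n$-passage, which completes the proof. □

### 3.3. Summands with Two Points

The chains above grow with $j$ because a guard has to inspect every variable of the level below. With two-point summands, a chain can be cleared in the same order in which it is filled. Inspecting one output then suffices, and all chains can have the same length.

**Theorem 3.2.** *Let $m=2$ and $0\le\alpha\le\rho<\alpha+1$. For every $n\ge1$ there is an instance with at most $15\Gamma n$ two-point summands in which the maximal sequence of $\alpha$-steps from zero is unique. It has at least $3^n$ steps, and each has $G>\frac\rho2\ell^2$. In particular, only its final state is $\rho$-fixed.*

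*Proof.* Put $\lambda=\alpha\sigma/2$. Give each chain in level $j$ the heights $(2j-3)\Gamma,\dots,2j\Gamma$ and the inputs

$$
I_e=p_e-(1-\pi_j)(1+\gamma_e)+(2\pi_j-1)(\lambda-2\varepsilon).
$$

The guard of chain $t$ is now $y_{j,t-1}+z_{j,t}-\pi_j$. Here $y_{j,0}=\pi_j$ and $z_{1,t}=\pi_1$, while for $j>1$,

$$
z_{j,t}=\begin{cases}1-y_{j-1,4},&t=1,3,\\y_{j-1,4},&t=2,4.\end{cases}
$$

The coefficient of $\pi_j$ in $I_e$ has absolute value at most $2+\gamma+2\lambda+4\varepsilon\le B$. So Definition 3.1 holds, and there are $4n(3\Gamma+1)+n-1\le15\Gamma n$ variables. Apply Lemma 3.1 with $\beta=0$.

Call a flip *forced* if $G>\frac\rho2\ell^2$, and *blocked* if it is not an $\alpha$-step. By (11), these conditions read $G/w_e>\rho\sigma/2$ and $G/w_e<\lambda$. If $y_{j+1,1}-y_{j+1,2}+y_{j+1,3}$ is $0$ or $1$, then a flip of $\pi_j$ toward this *target* is forced, and a flip away from it is blocked.

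When discussing level $j$, write $\bar u=u$ if $\pi_j=1$ and $\bar u=1-u$ if $\pi_j=0$. Say that a variable *agrees* if it equals $\pi_j$. By (10),

$$
(2\pi_j-1)D_e=\lambda+N_e-2\varepsilon+(2\pi_j-1)\xi_e,\qquad N_e=\bar p_e+\gamma_e\bar s_{e+}.
$$

The left side is $G/w_e$ for a flip into agreement, and $-G/w_e$ for a flip out of agreement. By (9), a flip into agreement is forced if $N_e\ge1$ and blocked if $N_e\le0$. A flip out of agreement is blocked if $N_e\ge1$.

For the first variable of chain $t$, the quantity $\bar p_e$ equals

$$
g_t=\bar y_{j,t-1}+\bar z_{j,t}-1 .
$$

We will meet chains in only three conditions.

- *Waiting:* no variable agrees and $g_t\le0$. All flips in the chain are blocked.
- *Running:* the agreeing variables form a proper initial segment, possibly empty, and $g_t=1$. The flip of the next variable is forced, and all other flips in the chain are blocked.
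- *Finished:* all variables agree and $g_t\ge0$. All flips in the chain are blocked. For the first variable this holds because $N_e\ge\gamma$.

Let $U_j$ consist of levels $1,\dots,j$ and switches $\pi_1,\dots,\pi_{j-1}$. If every variable of $U_j$ equals $\pi_j$, then all chains in these levels are finished and all switches in $U_j$ equal their targets. All flips in $U_j$ are then blocked, and we say $U_j$ is *at rest*.

We prove the following claim by induction on $j$. Suppose $\pi_j=b$ is held fixed and all variables of $U_j$ equal $1-b$. Then, whatever the remaining variables, $U_j$ comes to rest after at least $3^j$ flips. Each of these flips is forced while all others in $U_j$ are blocked, and $y_{j,4}$ changes only in the last one.

For $j=1$ we have $g_t=\bar y_{1,t-1}$. The four chains run one after another, and the claim holds.

For $j>1$, initially $U_{j-1}$ is at rest, $\pi_{j-1}$ equals its target, chain 1 is running, and chains 2, 3 and 4 are waiting. For $t=1,2,3$ in turn, the following events occur.

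1. Chain $t$ runs to its end. Its last flip reverses the target of $\pi_{j-1}$. Chain $t+1$ still waits, because $\bar z_{j,t+1}=1-\bar z_{j,t}=0$.
2. The switch $\pi_{j-1}$ flips, this being the only unblocked flip in $U_j$.
3. By induction, $U_{j-1}$ makes at least $3^{j-1}$ flips and comes to rest at the opposite value. Only the last of them changes $y_{j-1,4}$, and it sets chain $t+1$ running.

Throughout, a completed chain $t'$ remains finished because $\bar y_{j,t'-1}=1$. A chain $t'$ whose preceding chain is incomplete remains waiting because $\bar y_{j,t'-1}=0$.

After the three rounds, $\pi_{j-1}$ and all of $U_{j-1}$ equal $b$. Chain 4 then runs and leaves $U_j$ at rest. This proves the claim, and the theorem is the case $j=n$, $b=1$. □

Adding summands $\{0\}$ extends both theorems to every large $k$. Together with Theorem 2.1 and the bound $L\le m^k$, they give the thresholds stated in Sect. 1.

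**Corollary 3.1.** *Fix $m\ge2$ and $0\le\alpha\le\rho$.*

1. *$L(k,m,0,\rho)$ is $O(k^8)$ if $\rho\ge m-1$, and is $2^{\Omega(\sqrt k)}$ otherwise.*
2. *$L(k,2,\alpha,\rho)$ is $O(k^8)$ if $\rho\ge\alpha+1$, and is $2^{\Theta(k)}$ otherwise.*
3. *There are instances with $k$ summands of at most two points on which update (2), started at zero with constant viscosity $\rho$, makes $2^{\Omega(k)}$ moves before reaching a fixed point, whatever the order of the blocks.*

Part 3 is Theorem 3.2 with $\alpha=\rho$. The explicit constants also locate the transition for finite $k$.

**Corollary 3.2.** *For fixed $m$, the quantity $L(k,m,0,m-1-\Delta)$ is polynomially bounded in $k$ when $\Delta=1/(16k(m-1))$, and is superpolynomial when $\Delta=(\log k)^4/k$.*

*Proof.* The first assertion is Theorem 2.1. For the second, $\varepsilon=\Delta/(6q)$ gives $\Gamma=O(k/(\log k)^3)$. Theorem 3.1 then applies with $n=\Omega((\log k)^{3/2})$. □

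## 4. Related Results

For $m=2$ and $\rho=0$, problem (1) with its moves is single-flip local search on a quadratic function. Instances on which every improving path is exponentially long go back to Schäffer & Yannakakis (1991) for max-cut. They are now known under strong restrictions, including degree four (Monien & Tscheuschner, 2010), squared Euclidean weights (Manthey et al., 2023), and bounded-occurrence constraint problems (Heimann et al., 2026). Michel & Scott (2023) give a recursive construction with a unique improving sequence of length $\Omega(3^n)$.

The device of making each level run the preceding one several times comes from this literature. Those results concern exact local optima. Our paths must avoid the larger set of $\rho$-fixed states, for every $\rho$ up to the value at which short paths always exist.

The closest results with a tolerance concern approximate equilibria, where a player moves only if its cost or payoff improves by a given factor. Skopalik & Vöcking (2008) prove exponential lower bounds for general congestion games. Bhalgat et al. (2010) and Caragiannis et al. (2011) obtain polynomial algorithms for cut games and for congestion games with polynomial latencies, respectively, when the factor is a sufficiently large constant.

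Algorithm 1 follows the two-threshold phases of Caragiannis et al. Their tolerance is proportional to a player's cost, whereas viscosity is proportional to the squared length of a move. This difference is why our analysis needs clusters, reduced paths and identity (5), and why the threshold depends on the number of points in a summand. We know of no earlier determination of a critical viscosity.

Finally, the chains in Sect. 3.3 behave like the C-elements of asynchronous circuits (Muller & Bartky, 1959), and adjacent levels communicate by the handshake familiar from that subject.

## 5. Discussion

The convergence theorem of Lange, Won & Xu (2019) holds for every positive viscosity. For sums of many finite sets, no constant viscosity and no update order turns convergence into a polynomial bound. If arbitrary descent steps are allowed on the way to a $\rho$-fixed point, a polynomial bound exists precisely when $\rho\ge m-1$. Thus for any $\rho$, summands of $\lfloor\rho\rfloor+2$ points already defeat every single-block descent rule.

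The lower bounds concern descent from a prescribed start, in a dimension that grows with $k$. They do not exclude algorithms that choose their own start or move several blocks at once, and the threshold in a fixed dimension may be smaller. We have not optimized the exponents in Theorem 2.1.

Three questions remain for $m>2$. We do not know whether $2^{\Omega(\sqrt k)}$ can be raised to $2^{\Omega(k)}$ throughout $\rho<m-1$, or whether exact projections onto the full summands can attain the upper bound. Also, for $\alpha>0$ our results place the threshold only between $\alpha+m-1$ and $(1+\alpha)(m-1)$.
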